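# Personalized PCA with Fewer Samples than Shared Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PCA describes each of $N$ clients by $r_1$ global and $r_2$ local principal components (PCs). Its existing guarantees need at least $r_1+r_2$ samples per client, at which point a noiseless client can find its principal space alone. We show that $n=O(r_2)$ samples per client suffice, however large $r_1$ and the dimension are. A semidefinite program of polynomial size recovers the global PCs exactly and is stable under noise. The global scores are Gaussian with an arbitrary spectrum, and the local components may be arbitrarily strong. For fixed misalignment and comparable global covariances, the program needs $\tilde O((r_1/n)^2)$ clients. We prove that order $r_1/n$ clients identify the PCs, but that low-degree polynomials need the quadratic number. This gap closes as the local PCs become more heterogeneous.

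## 1. Introduction

Shi and Al Kontar (2024) introduced personalized PCA (PerPCA) to separate the features that clients share from those that belong to one client. They showed that the separation is possible when the local PCs are *misaligned*. One of their main motivations was to let clients with little data benefit from the others.

The clearest case for collaboration has many shared features, few local ones and tiny local datasets. This case lies outside the existing theory. When $n<r_1+r_2$, every sample covariance misses a signal direction, and the error bound in their Theorem 1 is at least $8/\theta$ even without noise. Here $\theta$ is the misalignment. Spectral methods that intersect the clients' sample spans also fail, because those spans no longer contain the global space. Pooling fails because local PCs can be much stronger than global ones.

We ask whether a client needs samples only for what is unique to it. The answer is yes, up to a constant factor, and in polynomial time for all ranks.

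### 1.1 Main contributions

Write $t=n-r_2$ and $h=r_1/t$. Thus $h$ clients together hold $r_1$ samples beyond their local ranks.

- **Identifiability.** For generic noiseless data, the PerPCA objective determines all PC spaces once $n>r_2$ and $N\theta t\ge r_1+r_2$. It can fail to do so when $N\theta t<r_1$.
- **Algorithm.** A semidefinite program recovers the global PCs from $n=O(r_2)$ samples per client and $\tilde O(h+(1-\theta)h^2)$ clients. It needs no initialization. It also finds $r_1$, and needs only an upper bound on $r_2$.
- **Computational limit.** For every fixed $\theta$, polynomials of logarithmic degree need $\tilde\Omega((r_1/n)^2)$ clients even to detect the local PCs. This matches the algorithm up to logarithms.
- **Heterogeneity.** Once $n$ exceeds $r_2+(1-\theta)r_1$, the quadratic term disappears. If the clients have the same global covariance, a simple federated iteration then converges globally.

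### 1.2 Organization

Section 2 reviews earlier work and Section 3 states the model. Section 4 treats identifiability. Sections 5 and 6 give the algorithm and its guarantee, and Section 7 gives the lower bound. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1 Related work

**Shared and unique components.** PerPCA is closely related to JIVE (Lock et al., 2013) and its spectral version AJIVE (Feng et al., 2018). Yang and Ma (2025), Li and Lyu (2025) and Song et al. (2026) obtain increasingly sharp noise rates. They estimate the intersection of the clients' signal spaces, so each signal matrix must contain the entire global space. Their treatment of noise is finer than ours, but it requires $n\ge r_1+r_2$. Duchi et al. (2022) allow two samples per client in a different model, where the subspace contains the clients' means.

**Robust subspace recovery.** Hardt and Moitra (2013), Zhang (2016), Bakshi and Kothari (2021) and Lerman and Zhang (2026) recover a subspace containing a fraction of the observations. In PerPCA, typically no observation lies in the global space.

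**Sum-of-squares estimation.** We borrow from Hopkins and Li (2018) and Kothari et al. (2018) the idea of searching for a cleaned dataset with Gaussian-like moments. The spectral certificate for fourth moments goes back to Barak et al. (2012). The robust estimation proofs use the fact that most observations are untouched. Here every observation is perturbed, and we use rank and misalignment instead.

**Low-degree lower bounds.** We follow the framework surveyed by Kunisky et al. (2019) and the Wishart calculation of Bandeira et al. (2020). Related gaps for hidden non-Gaussian directions appear in Diakonikolas et al. (2017) and Mao and Wein (2021).

| Guarantee | Samples per client | Clients | Computation |
|---|---|---|---|
| PerPCA | at least $r_1+r_2$ | $\ge2$ | local convergence |
| AJIVE and refinements | at least $r_1+r_2$ | $\ge2$ | spectral |
| Theorem 1 | $r_2+1$ or more | $O((r_1+r_2)/t)$ | exact minimization |
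| **Theorem 2** | $O(r_2)$ | $\tilde O(h+(1-\theta)h^2)$ | semidefinite program |

*Table 1: Requirements for noiseless recovery. Powers of $1/\theta$ and of the parameter $\kappa$ defined below are suppressed.*

### 2.2 Notations

We write $\operatorname{avg}_i=\frac1N\sum_{i=1}^N$. The operator norm is $\|\cdot\|$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The projection onto a subspace $\mathcal X$ is $P_{\mathcal X}$. The symbol $\lesssim$ hides an absolute constant.

## 3. What Does a Small Client Observe?

Let $U\in\mathbb R^{d\times r_1}$ have orthonormal columns. Let each $V_i$ have at most $r_2$ orthonormal columns, with $U^TV_i=0$. We assume $r_2\ge1$ and $d\ge r_1+r_2$. Put
$$\Pi_g=UU^T,\qquad \Pi_i=V_iV_i^T,\qquad Q=I-\Pi_g,\qquad Q_i=Q-\Pi_i .$$
Client $i$ observes the $d\times n$ matrix
$$Y_i=U\Phi_i+L_i+E_i,\qquad \operatorname{rank}L_i\le r_2,\qquad Q_iL_i=0. \tag{1}$$
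Here $\Phi_i$ holds the global scores, $L_i$ is the local component and $E_i$ is noise. The usual model has $L_i=V_i\Psi_i$. We impose no bound on the size of $L_i$.

The first assumption is the condition of Shi and Al Kontar.

**Assumption 1 (Misalignment).** For some $\theta\in(0,1)$, $\|\operatorname{avg}_i\Pi_i\|\le1-\theta$.

**Assumption 2 (Global scores).** Conditionally on $U$ and all $(V_i,L_i)$, all columns of $\Phi_1,\dots,\Phi_N$ are independent, and those of $\Phi_i$ have law $\mathcal N(0,\Lambda_i)$. For some matrix $\Lambda$ and numbers $\mu>0$ and $\kappa\ge1$,
$$\mu I\preceq\Lambda\preceq\Lambda_i\preceq\kappa\Lambda\quad\text{for all }i .$$

The number $\kappa$ compares clients with each other. It equals $1$ when they have the same global covariance, whatever its spectrum. The model also covers jointly Gaussian global and local scores that are correlated. In that case $\Lambda_i$ is the conditional covariance of the global scores, and $L_i$ absorbs their conditional mean.

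The noise may depend on everything else. We measure it by a number $\varepsilon\ge0$ such that
$$\operatorname{avg}_i\|E_i\|_F^2\le\mu t\varepsilon^2. \tag{2}$$

## 4. How Few Samples Identify the PCs?

PerPCA minimizes $\sum_i\|(I-U'U'^T-V_i'V_i'^T)Y_i\|_F^2$ over orthonormal $[U',V_i']$ with $r_1$ global and $r_2$ local columns. An $r_1$-dimensional space $\mathcal U'$ is the global space of a zero-loss solution exactly when
$$\operatorname{rank}\big((I-P_{\mathcal U'})Y_i\big)\le r_2\quad\text{for all }i. \tag{3}$$
If $n\le r_2$, every $\mathcal U'$ satisfies (3). One more sample per client is enough to single out the truth.

**Theorem 1.** *Let $Y_i=U\Phi_i+V_i\Psi_i$, where the $V_i$ are fixed, have exactly $r_2$ columns and satisfy Assumption 1. Suppose $n>r_2$ and that the scores $(\Phi_i,\Psi_i)_{i\le N}$ have a joint density.*

1. *If $N\theta t\ge r_1+r_2$, then almost surely every minimizer of the PerPCA objective has the true global and local spaces.*
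2. *Suppose $N\theta$ is an integer, $N\theta t<r_1$ and $d\ge r_1+Nr_2$. Then there are $V_i$ satisfying Assumption 1 for which a wrong global space has zero loss, whatever the scores.*

The proof, in Appendix A, counts dimensions and gives no efficient algorithm.

## 5. Recovering the PCs by Semidefinite Programming

Rescale the data so that $\mu=1$. The kernel of $L_i$ has dimension at least $t$. Client $i$ therefore has $t$ orthonormal combinations of its samples that contain no local component. We search for these combinations and require them to resemble Gaussian samples up to fourth order.

### 5.1 A polynomial system

Fix a trial rank $k$. The unknowns are $F,W\in\mathbb R^{d\times k}$, $A_i\in\mathbb R^{k\times t}$, $T_i\in\mathbb R^{n\times t}$ and symmetric $\Gamma_i\in\mathbb R^{k\times k}$. Define
$$S_i=\tfrac1tA_iA_i^T,\qquad \Delta_i=S_i-\Gamma_i,\qquad \mathcal L=\tfrac1t\operatorname{avg}_i\operatorname{vec}(\Gamma_i)\operatorname{vec}(\Gamma_i)^T,\qquad \delta=\frac{\theta^4}{32(1-\theta)} .$$
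The constraints are
$$
\begin{aligned}
&\text{(P1)}&& W^TW=I,\qquad FF^T\succeq WW^T,\qquad T_i^TT_i=I,\\
&\text{(P2)}&& I\preceq\Gamma_i\preceq\kappa I,\\
&\text{(P3)}&& \operatorname{avg}_i\|FA_i-Y_iT_i\|_F^2\le t\varepsilon^2,\\
&\text{(P4)}&& \operatorname{avg}_i\Delta_i\succeq-\tfrac{\theta^2}{4}I,\\
&\text{(P5)}&& \operatorname{avg}_i\Delta_i\otimes\Delta_i\preceq2\mathcal L+\big(\delta+\tfrac{\kappa^2}{t}\big)I .
\end{aligned}
$$
We write each inequality $X\succeq0$ as $X=ZZ^T$ with a new square matrix $Z$ of unknowns. The system then consists of polynomial equations of degree at most four.

### 5.2 The algorithm

A *pseudo-expectation of degree 8* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 8 with three properties:

- $\tilde{\mathbb E}1=1$.
- $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le4$.
- $\tilde{\mathbb E}[pq]=0$ whenever $q=0$ is a constraint and $\deg(pq)\le8$.

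Finding one is a semidefinite program of size $(dNn)^{O(1)}$, with an absolute exponent. As usual, polynomial time refers to solving such a program to a prescribed accuracy.

**Algorithm 1.** Input: the $Y_i$ and the parameters $k,r_2,\theta,\kappa,\mu,\varepsilon$.

1. Find a degree-8 pseudo-expectation for (P1)–(P5), or report infeasibility.
2. Let $\hat\Pi_g$ project onto the top $k$ eigenvectors of $\tilde{\mathbb E}[WW^T]$.
3. Client $i$ obtains its local PCs from $(I-\hat\Pi_g)Y_i$.

## 6. When Does Algorithm 1 Succeed?

### 6.1 Exact and stable recovery

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold and*
$$\frac{48\kappa^2}{\theta^2}\,r_2\le t\le r_1,\qquad N\ge C\,\frac{\kappa^4}{\theta^8}\,\big(h+(1-\theta)h^2\big)\log r_1. \tag{4}$$
*With probability at least $0.99$, the following statements hold for all noise satisfying (2).*

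1. *The program with $k=r_1$ is feasible, and every feasible pseudo-expectation gives*
$$\|\hat\Pi_g-\Pi_g\|\le15\,\varepsilon/\theta .$$
2. *If $\varepsilon\le\theta/4$, then $r_1$ is the largest $k$ for which the program is feasible.*

Without noise the recovery is exact. The local components follow from the identity
$$(I-\hat\Pi_g)Y_i-QL_i=(\Pi_g-\hat\Pi_g)Y_i+QE_i .$$
In particular, suppose $\varepsilon=0$ and the local scores have full row rank. Then each client learns its entire principal space while contributing only $O(r_2\kappa^2/\theta^2)$ samples.

#### 6.1.1 Key lemmas and proof of Theorem 2

The first lemma says that the truth is feasible.

**Lemma 3.** *Under Assumption 2 and (4), with probability at least $0.99$, the system (P1)–(P5) with $k=r_1$ has a real solution for all noise satisfying (2).*

The second says that nothing far from the truth is feasible. It assumes nothing about the distribution of the scores.

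**Lemma 4.** *Suppose (1), (2) and Assumption 1 hold, and $t\ge48\kappa^2r_2/\theta^2$. For any $k$, every feasible pseudo-expectation satisfies*
$$\tilde{\mathbb E}\|QWW^TQ\|_F^2\le160\,\varepsilon^4/\theta^4 .$$

To see why Lemma 4 holds, consider the part $QF$ of a candidate that lies outside the global space. If its effective rank is large, Gaussian-like samples would spread over more than $r_2$ directions outside $\operatorname{col}(U)$. The data do not allow this. If its effective rank is small, $t$ samples estimate its covariance well on a typical client. It must then lie in almost every local space, which misalignment forbids. Appendix C turns these two cases into polynomial inequalities.

**Proof of Theorem 2.** Evaluation at the solution from Lemma 3 is a pseudo-expectation, so the program is feasible for $k=r_1$.

For any $k$, put $K=U^TW$. Modulo $W^TW=I$,
$$\|QWW^TQ\|_F^2=\|I_k-K^TK\|_F^2=k-r_1+\|I_{r_1}-KK^T\|_F^2. \tag{5}$$
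Lemma 4 gives $k-r_1\le160\varepsilon^4/\theta^4$, which proves part 2.

Now let $k=r_1$, $X=\tilde{\mathbb E}[WW^T]$ and $\eta=\sqrt{160}\,\varepsilon^2/\theta^2$. We may assume $\eta\le1$. We have $0\preceq X\preceq I$, because $I-WW^T$ equals its own square modulo the constraints. Lemma 4, (5) and $(\tilde{\mathbb E}p)^2\le\tilde{\mathbb E}p^2$ give
$$\|QXQ\|\le\eta,\qquad\|I-U^TXU\|\le\eta .$$
Positivity gives $\|QXU\|\le\sqrt\eta$, and hence $\|X-\Pi_g\|\le2\sqrt\eta$. By Weyl's inequality, $\|X-\hat\Pi_g\|\le\|X-\Pi_g\|$. Therefore $\|\hat\Pi_g-\Pi_g\|\le4\sqrt\eta\le15\varepsilon/\theta$. ∎

### 6.2 A federated iteration under strong heterogeneity

When $(1-\theta)h<1$, Theorem 2 needs only $\tilde O(h)$ clients. In this range a much cheaper method also works. Let $\Sigma_0$ project onto the span of all the data, and iterate
$$\Sigma_{\tau+1}=\operatorname{avg}_i\,Y_i\big(Y_i^T\Sigma_\tau^{+}Y_i\big)^{+}Y_i^T, \tag{6}$$
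where $+$ denotes the pseudoinverse. Up to scale, this is the fixed-point iteration for the Grassmannian scatter estimator of Auderset et al. (2008). Its case $n=1$ is Tyler's iteration, which Zhang (2016) used for subspace recovery.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold with $\kappa=1$, there is no noise, and $1\le t\le r_1$. Let $\gamma\in(0,1)$, and let $\hat\Pi_\tau$ project onto the top $r_1$ eigenvectors of $\Sigma_\tau$. With probability at least $1-r_1e^{-\gamma^2N/(2h)}$, for all $\tau$,*
$$\|\hat\Pi_\tau-\Pi_g\|^2\le\frac{\lambda_{\max}(\Lambda)}{\lambda_{\min}(\Lambda)}\left(\frac{(1-\theta)h}{1-\gamma}\right)^{\tau}.$$

For example, if $1-\theta<1/(2r_1)$, then $O(r_1\log r_1)$ clients with $r_2+1$ samples each suffice.

## 7. Are Quadratically Many Clients Needed?

Fix $\theta\in(0,1)$. Let $m=\lceil2/(1-\theta)\rceil$ and $d=r_1+m$. We compare two laws for the data.

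- Under $\mathbb Q$, all observations are independent $\mathcal N(0,I_d)$.
- Under $\mathbb P$, draw a uniform orthonormal frame $H=[v_1,\dots,v_m]$ and independent uniform labels $j_i\in\{1,\dots,m\}$. Client $i$ has $n$ independent centered Gaussian observations with covariance $I-HH^T+m\,v_{j_i}v_{j_i}^T$.

The law $\mathbb P$ is a noiseless instance of (1) with $\kappa=1$ and one local PC per client. By a Chernoff bound on the label counts, Assumption 1 holds with probability at least $1-me^{-N/(3m)}$.

Exact recovery distinguishes the two laws when $N(n-1)\ge2r_1$. One simply checks (3) with $r_2=1$ on the output. Under $\mathbb Q$, almost surely no subspace passes this check. Indeed, each subspace imposes a condition of codimension $N(m-1)(n-1)$, which exceeds the dimension $r_1m$ of the Grassmannian.

**Theorem 6.** *Let $\ell\ge1$ and suppose $\xi=m^5\ell n\sqrt N/r_1\le1/2$. Every polynomial $p$ of degree at most $\ell$ in the data satisfies*
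$$|\mathbb E_{\mathbb P}\,p-\mathbb E_{\mathbb Q}\,p|\le2\xi\sqrt{\operatorname{Var}_{\mathbb Q}p}\,.$$

For fixed $\theta$, degree-$\ell$ polynomials therefore cannot separate the laws when $N=o\big(r_1^2/(n\ell)^2\big)$. Theorem 1 identifies the same instances from $O(r_1/n)$ clients. For polylogarithmic $\ell$, the lower bound matches Theorem 2 up to logarithms.

Theorem 6 does not cover all efficient algorithms. Lattice methods beat low-degree bounds in some noiseless problems with discrete structure (Zadik et al., 2022).

## 8. Conclusion

For fixed $\theta$ and $\kappa$, the number of samples a client needs in personalized PCA is governed by its local rank alone, even for polynomial-time recovery. The shared features are paid for by the number of clients.

Several limits remain. Algorithm 1 is too large to be practical, and it sends the samples to the server. Its noise bound is worst-case and does not improve with $N$. We do not claim that the powers of $\kappa$ and $\theta$ in (4) are optimal, or that the factor $1-\theta$ is optimal as $\theta\to1$.

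## Appendix A. Proof of Theorem 1

Write $\mathcal U=\operatorname{col}(U)$, $\mathcal V_i=\operatorname{col}(V_i)$ and $\mathcal W_i=\mathcal U\oplus\mathcal V_i$. We use two standard facts about semialgebraic sets (Bochnak et al., 1998). Semialgebraic maps do not increase dimension. The dimension of a family is at most that of its base plus that of its largest fiber.

**Part 1.** Suppose $\mathcal U'\ne\mathcal U$ satisfies (3). Put
$$\mathcal K=\mathcal U\cap\mathcal U',\qquad e=r_1-\dim\mathcal K\ge1,\qquad c_i=r_1-\dim(\mathcal U'\cap\mathcal W_i).$$
The space $\mathcal E=Q\mathcal U'$ has dimension $e$. The map $Q$ sends $\mathcal U'\cap\mathcal W_i$ onto $\mathcal E\cap\mathcal V_i$ with kernel $\mathcal K$. Hence $c_i=e-\dim(\mathcal E\cap\mathcal V_i)$, and Assumption 1 gives
$$\sum_ic_i\ge Ne-\sum_i\operatorname{tr}(P_{\mathcal E}\Pi_i)\ge N\theta e. \tag{7}$$

Let $\mathcal X=\sum_i(\mathcal U'\cap\mathcal W_i)$, so that $\mathcal X\cap\mathcal W_i=\mathcal U'\cap\mathcal W_i$. The space $\mathcal X$ is spanned by $\mathcal K$ and at most $e$ further vectors, each lying in some $\mathcal W_i$.

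Fix $e$, the numbers $c_i$, and the clients that supply these vectors. There are finitely many such choices. Choosing $\mathcal K\subset\mathcal U$ takes $e(r_1-e)$ parameters. Each further vector defines a line in some $\mathcal W_i/\mathcal K$ and takes $e+r_2-1$ parameters. So $\mathcal X$ ranges over a semialgebraic family of dimension at most $e(r_1+r_2-1)$.

Now fix $\mathcal X$ in this family. Condition (3) says that the image of $Y_i$ in $\mathcal W_i/(\mathcal X\cap\mathcal W_i)$ has rank at most $r_2$. This image is an $(r_2+c_i)\times n$ matrix, and it is a surjective linear function of $(\Phi_i,\Psi_i)$. The rank condition has codimension $c_it$.

By (7), the total codimension is at least $N\theta te\ge e(r_1+r_2)$. This exceeds the dimension of the family. The scores that admit a wrong $\mathcal U'$ therefore form a null set.

Finally, $QY_i=V_i\Psi_i$ has rank $r_2$ almost surely, so zero loss also determines $\mathcal V_i$.

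**Part 2.** Give $(1-\theta)N$ clients a common local PC $v$. Take all other local PCs orthogonal to $v$ and to each other. Then Assumption 1 holds.

For each of the remaining $\theta N$ clients, choose a $t$-dimensional subspace of $\ker\Psi_i$. Its image under $Y_i$ lies in $\mathcal U$. Since $N\theta t<r_1$, all these images lie in one hyperplane $\mathcal K$ of $\mathcal U$.

Let $\mathcal U'=\mathcal K\oplus\operatorname{span}(v)$. For those $\theta N$ clients, $(I-P_{\mathcal U'})Y_i$ has a kernel of dimension at least $t$. For the others, $\mathcal U'$ has codimension $r_2$ in $\mathcal W_i$. So (3) holds. ∎

## Appendix B. Proof of Lemma 3

Write $r=r_1$, and condition on $U$ and all $(V_i,L_i)$. Let $T_i$ consist of $t$ orthonormal vectors in $\ker L_i$, and set
$$W=U,\qquad F=U\Lambda^{1/2},\qquad A_i=\Lambda^{-1/2}\Phi_iT_i,\qquad\Gamma_i=\Lambda^{-1/2}\Lambda_i\Lambda^{-1/2}. \tag{8}$$
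Then (P1) and (P2) hold. So does (P3), because $FA_i-Y_iT_i=-E_iT_i$. The $A_i$ are independent and have independent $\mathcal N(0,\Gamma_i)$ columns. It remains to check (P4) and (P5), which do not involve the noise.

We use the following inequality of Tropp (2016, Theorem I). For independent, centered, symmetric $q\times q$ random matrices $X_i$,
$$\Big(\mathbb E\big\|\textstyle\sum_iX_i\big\|^2\Big)^{1/2}\lesssim\sqrt{\log(2q)}\,\big\|\textstyle\sum_i\mathbb EX_i^2\big\|^{1/2}+\log(2q)\,\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}. \tag{9}$$

**Tails.** A standard Gaussian $r\times t$ matrix has norm at most $\sqrt r+\sqrt t+u$ with probability at least $1-e^{-u^2/2}$ (Davidson and Szarek, 2001). Since $t\le r$, the event $\mathcal G_i=\{\|S_i\|\le9\kappa h\}$ has probability at least $1-e^{-r/2}$. Also $\mathbb E\|\Delta_i\|^8\lesssim(\kappa h)^8$. For $a\in\{2,4\}$, Cauchy–Schwarz gives
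$$\mathbb E\big[\|\Delta_i\|^a1_{\mathcal G_i^c}\big]\lesssim(\kappa h)^ae^{-r/4},\qquad\mathbb E\max_i\|\Delta_i\|^a\lesssim(\kappa h)^a(1+Ne^{-r/4}). \tag{10}$$
Since $h\le r$, we also have $he^{-r/8}\log r\lesssim1$.

**Moments.** Wick's formula gives, for every matrix $M$,
$$\mathbb E[\Delta_iM\Delta_i]=\tfrac1t\big(\Gamma_iM^T\Gamma_i+\langle\Gamma_i,M\rangle\Gamma_i\big). \tag{11}$$
With $\mathcal L_i=\operatorname{vec}(\Gamma_i)\operatorname{vec}(\Gamma_i)^T/t$, it follows that
$$\|\mathbb E\Delta_i^2\|\le2\kappa^2h,\qquad\mathbb E[\Delta_i\otimes\Delta_i]\preceq\mathcal L_i+\tfrac{\kappa^2}{t}I. \tag{12}$$

**Constraint (P4).** By (9), (10) and (12),
$$\big(\mathbb E\|\operatorname{avg}_i\Delta_i\|^2\big)^{1/2}\lesssim\kappa\sqrt{\frac{h\log r}{N}}+\frac{\kappa h\log r}{N}.$$
For large $C$, condition (4) and Markov's inequality give (P4) with probability at least $0.995$.

**Constraint (P5).** On $\mathcal G_i$ we have $\Delta_i^2\preceq2S_i^2+2\Gamma_i^2\preceq18\kappa h(S_i+\kappa I)$. By (12),
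$$\mathbb E(S_i+\kappa I)^{\otimes2}=(\Gamma_i+\kappa I)^{\otimes2}+\mathbb E[\Delta_i\otimes\Delta_i]\preceq5\kappa^2I+\mathcal L_i .$$
Tensor squares preserve the order of positive semidefinite matrices. Adding the contribution of $\mathcal G_i^c$ from (10), we obtain an absolute constant $C'$ with
$$\operatorname{avg}_i\mathbb E[\Delta_i^2\otimes\Delta_i^2]\preceq C'\kappa^2h^2(\kappa^2I+\mathcal L)\preceq C'\kappa^2h^2(1+\kappa^2/\delta)\,\Omega, \tag{13}$$
where $\Omega=\mathcal L+\delta I$.

Let $X_i$ be the centered version of $N^{-1}\Omega^{-1/2}(\Delta_i\otimes\Delta_i)\Omega^{-1/2}$, and put
$$x=\frac{\kappa^2h^2(1+\kappa^2/\delta)\log r}{\delta N}\lesssim\frac{\kappa^4(1-\theta)h^2\log r}{\theta^8N}\le\frac1C .$$
Since $\Omega^{-1}\preceq I/\delta$, (13) bounds the first term of (9) by a constant times $\sqrt x$. By (10), the second term is at most a constant times
$$\frac{\kappa^2h^2\log r}{\delta N}\big(1+\sqrt Ne^{-r/8}\big)\lesssim x+\sqrt x .$$
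For large $C$, we get $\|\sum_iX_i\|\le1$ with probability at least $0.995$. On this event, (12) gives
$$\operatorname{avg}_i\Delta_i\otimes\Delta_i\preceq\mathcal L+\tfrac{\kappa^2}tI+\Omega,$$
which is (P5). ∎

## Appendix C. Proof of Lemma 4

In this appendix, $p\le q$ between polynomials means that $q-p$ is a sum of squares plus multiples of the constraints, with all terms of degree at most 8. Such inequalities are preserved by $\tilde{\mathbb E}$. The true matrices $Q$, $Q_i$, $\Pi_i$ and $E_i$ are constants.

Call a polynomial matrix *Gram* if it equals $ZZ^T$ modulo the constraints, for some polynomial matrix $Z$. Constant positive semidefinite matrices are Gram. So are sums of Gram matrices, and so is $BXB^T$ when $X$ is Gram. We use three rules.

- For a constant $a>0$, $2\langle X,X'\rangle\le a\|X\|_F^2+a^{-1}\|X'\|_F^2$.
- For Gram matrices, $\langle ZZ^T,Z'Z'^T\rangle=\|Z^TZ'\|_F^2\ge0$. Also $\|ZZ^T\|_F^2\le(\operatorname{tr}ZZ^T)^2$, by Lagrange's identity.
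- An inequality may be multiplied by a sum of squares.

Put $\beta=1-\theta$. Assumption 1 says that $\operatorname{avg}_i\Pi_i\preceq\beta Q$ and $\operatorname{avg}_iQ_i\succeq\theta Q$. Define
$$G=QF,\qquad D=GG^T,\qquad M=G^TG,\qquad J_i=G\Delta_iG^T,\qquad R=\operatorname{avg}_iQ_iGS_iG^TQ_i,$$
$$z=\operatorname{tr}D,\qquad f=\|D\|_F^2=\|M\|_F^2,\qquad g=\operatorname{avg}_i\|J_i\|_F^2,\qquad\rho=\operatorname{tr}R .$$
The entries of $D$ and $M$ have degree 2. Those of $J_i$ and $R$ have degree 4. No step below exceeds degree 8.

**Step 1: the residual is small.** By (1), $Q_iY_i=Q_iE_i$. Hence
$$Q_iGA_i=Q_i(FA_i-Y_iT_i)+Q_iE_iT_i .$$
By (P1), $\|E_i\|_F^2-\|E_iT_i\|_F^2=\|E_i(I-T_iT_i^T)\|_F^2\ge0$. With (P3) and (2), this gives $\rho\le4\varepsilon^2$ in degree 4. Multiplying by $4\varepsilon^2+\rho$ gives
$$\|R\|_F^2\le\rho^2\le16\varepsilon^4. \tag{14}$$

**Step 2: the fluctuations are controlled.** Evaluate (P5) on $\operatorname{vec}(M)$. Its left side becomes $\operatorname{avg}_i\operatorname{tr}(M\Delta_iM\Delta_i)=g$. By (P2),
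$$\kappa^2z^2-\langle\Gamma_i,M\rangle^2=\langle\kappa I-\Gamma_i,M\rangle\,\langle\kappa I+\Gamma_i,M\rangle\ge0 .$$
Since $f\le z^2$, we obtain
$$g\le\frac{3\kappa^2}{t}z^2+\delta f. \tag{15}$$

**Step 3: the local rank bounds $z$.** Let $w=\operatorname{avg}_i\langle\Pi_i,J_i\rangle$. Writing $S_i=\Gamma_i+\Delta_i$ gives
$$\rho=\operatorname{avg}_i\langle Q_i,G\Gamma_iG^T\rangle+\operatorname{avg}_i\operatorname{tr}J_i-w .$$
The first term is at least $\theta z$, by (P2) and misalignment. The second is at least $-\theta z/4$, by (P4). Thus $y\le\rho+w$, where $y=3\theta z/4$ is a sum of squares. Therefore
$$y^2\le y(\rho+w)\le\tfrac12y^2+\tfrac12(\rho+w)^2,$$
and so $y^2\le2\rho^2+2w^2$.

Since $\|\Pi_i\|_F^2\le r_2$, the expression $r_2g-w^2$ is a positive semidefinite quadratic form in the entries of the $J_i$. Hence
$$\theta^2z^2\le4\rho^2+4r_2g. \tag{16}$$

**Step 4: misalignment bounds $f$.** Let $D_i=Q_iDQ_i$. Then
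$$\langle D,R\rangle=\operatorname{avg}_i\langle D_i,G\Gamma_iG^T\rangle+\langle D,\operatorname{avg}_iJ_i\rangle-\operatorname{avg}_i\langle D-D_i,J_i\rangle. \tag{17}$$
By (P2) and misalignment, the first term on the right is at least
$$\operatorname{avg}_i\|G^TQ_iG\|_F^2\ge2\theta\operatorname{avg}_i\langle G^TQ_iG,M\rangle-\theta^2f\ge\theta^2f .$$
By (P4), the second term is at least $-\theta^2f/4$.

For the third term, note that $D-D_i=\Pi_iD+Q_iD\Pi_i$ is an orthogonal sum. Hence
$$\operatorname{avg}_i\|D-D_i\|_F^2\le2\operatorname{avg}_i\|\Pi_iD\|_F^2\le2\beta f .$$
The first rule, with $a=\theta^2/(4\beta)$, gives
$$\operatorname{avg}_i\langle D-D_i,J_i\rangle\le\frac{\theta^2}{4}f+\frac{2\beta}{\theta^2}g .$$
The same rule and (14) give $\langle D,R\rangle\le\theta^2f/4+\rho^2/\theta^2$. Substituting these four bounds into (17) yields
$$\theta^4f\le4\rho^2+8\beta g. \tag{18}$$

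**Step 5: combining the bounds.** We have $3\kappa^2/t\le\theta^2/(16r_2)$ and $\delta=\theta^4/(32\beta)$. Inserting (16) and (18) into (15) gives
$$g\le\frac{\rho^2}{4r_2}+\frac g4+\frac{\rho^2}{8\beta}+\frac g4 .$$
Hence $\beta g\le3\rho^2/4$. By (18) and (14),
$$\theta^4f\le10\rho^2\le160\varepsilon^4 .$$
Finally, let $D_0=QWW^TQ$. By (P1), both $D-D_0$ and $D+D_0$ are Gram. Their inner product is $f-\|D_0\|_F^2$, so $\|D_0\|_F^2\le f$. Applying $\tilde{\mathbb E}$ proves the lemma. ∎

## Appendix D. Proof of Proposition 5

By induction, the range of every $\Sigma_\tau$ is the span of the data. The $i$th summand in (6) is $B_i=\Sigma_\tau^{1/2}P\Sigma_\tau^{1/2}$, where $P$ projects onto $\operatorname{col}((\Sigma_\tau^+)^{1/2}Y_i)$. Conjugating by $(\Sigma_\tau^+)^{1/2}$ shows that $B_i$ is the largest matrix $B$ with $0\preceq B\preceq\Sigma_\tau$ and $\operatorname{col}(B)\subset\operatorname{col}(Y_i)$. This is the shorted operator of Anderson and Trapp (1975).

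**Outside the global space.** The matrix $QB_iQ$ has range in $\operatorname{col}(V_i)$ and norm at most $\|Q\Sigma_\tau Q\|$. Thus $QB_iQ\preceq\|Q\Sigma_\tau Q\|\,\Pi_i$. Averaging and induction give $\|Q\Sigma_\tau Q\|\le(1-\theta)^\tau$.

**Inside the global space.** Take $F$ and $A_i$ from (8). The projections $P_i$ onto $\operatorname{col}(A_i)$ are independent and have mean $I/h$. Put $\alpha=(1-\gamma)/h$. The matrix Chernoff bound (Tropp, 2012) gives $\operatorname{avg}_iP_i\succeq\alpha I$ with probability at least $1-r_1e^{-\gamma^2N/(2h)}$.

On this event the span of the data contains $\operatorname{col}(U)$, so $\Sigma_0\succeq FF^T/\lambda_{\max}(\Lambda)$. If $\Sigma_\tau\succeq cFF^T$, maximality gives $B_i\succeq cFP_iF^T$, and hence $\Sigma_{\tau+1}\succeq c\alpha FF^T$. Therefore
$$\lambda_{r_1}(\Sigma_\tau)\ge\alpha^\tau\lambda_{\min}(\Lambda)/\lambda_{\max}(\Lambda).$$
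The claim follows from $\|\hat\Pi_\tau-\Pi_g\|^2=\|Q\hat\Pi_\tau Q\|\le\|Q\Sigma_\tau Q\|/\lambda_{r_1}(\Sigma_\tau)$. ∎

## Appendix E. Proof of Theorem 6

Let $(\psi_\nu)$ be the Hermite polynomials that are orthonormal under $\mathbb Q$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{1\le|\nu|\le\ell}(\mathbb E_{\mathbb P}\psi_\nu)^2\le4\xi^2. \tag{19}$$

**One observation.** If $y\sim\mathcal N(0,I+B)$, then $\mathbb Ee^{u^Ty-\|u\|^2/2}=e^{u^TBu/2}$. So $\mathbb E_B\psi_\nu$ vanishes for odd $|\nu|$, and it is a homogeneous polynomial of degree $k$ in $B$ when $|\nu|=2k$.

For small $B$ and $B'$, a Gaussian integral shows that the two likelihood ratios have inner product $\det(I-BB')^{-1/2}$. Comparing homogeneous parts gives
$$\sum_{|\nu|=2k}\mathbb E_B\psi_\nu\;\mathbb E_{B'}\psi_\nu=[x^k]\det(I-xBB')^{-1/2},$$
where $[x^k]$ extracts a coefficient. This is a polynomial identity, so it holds whenever $I+B\succeq0$ and $I+B'\succeq0$.

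**All clients.** Let $B_j=mv_jv_j^T-HH^T$, and define $B'_j$ from an independent frame $H'$. By conditional independence,
$$\sum_{|\nu|=2k}(\mathbb E_{\mathbb P}\psi_\nu)^2=\mathbb E_{H,H'}[x^k]\,\varphi(x)^N,\qquad\varphi(x)=\frac1{m^2}\sum_{j,j'}\det(I-xB_jB'_{j'})^{-n/2}.$$
The linear coefficient of $\varphi$ vanishes, because $\sum_jB_j=0$.

Each $B_jB'_{j'}$ has at most $m$ nonzero eigenvalues, all of modulus at most $b=m^2\|H^TH'\|_F^2$. Since $mn/2\ge1$,
$$\big|[x^k]\varphi\big|\le[x^k](1-bx)^{-mn/2}\le(mnb/2)^k .$$
The series $\big(1+\sum_{k\ge2}y^k\big)^N$ has nonnegative coefficients and is at most $\sqrt e$ at $y=1/(2\sqrt N)$. Therefore
$$\big|[x^k]\varphi^N\big|\le\sqrt e\,\big(mnb\sqrt N\big)^k .$$

**The overlap.** Each entry of $H^TH'$ has $2k$th moment at most $(2k-1)!!/d^k\le(k/d)^k$. Jensen's inequality over the $m^2$ entries gives $\mathbb Eb^k\le(m^4k/d)^k$.

For $2\le k\le\ell$, the terms of degree $2k$ thus contribute at most $\sqrt e\,\xi^k$. The terms of degree 2 contribute zero. Since $\xi\le1/2$, the total is at most $2\sqrt e\,\xi^2\le4\xi^2$, which proves (19). ∎
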